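# A Quadratic Threshold on the Number of Uniform Moves in Fast-Updated Single-Input MPC with a Terminal Equality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many decision variables Model Predictive Control (MPC) needs when it is updated faster than its own time grid. The plant is linear, single-input and of order $n$. The formulation has a quadratic cost, a terminal equality constraint and $m$ piecewise constant moves of length $h=T/m$. For every $\theta\in(0,1)$ there is $c_\theta>0$ with the following property. If $m\le c_\theta n^2$, and the horizon $T$ times the spectral radius of the plant is at most $c_\theta n$, then every constant updating period $\tau\le\theta h$ gives an exponentially unstable loop. This holds for all weights, with an exact model and exact optimization. State-dependent periods that stay below a problem-dependent bound do not remove the instability. The order $n^2$ is sharp: for the same horizons and a bounded normalized state weight, $O(n^2)$ moves give exponential input-to-state stability under arbitrary periods in $(0,h]$. For a chain of integrators with diagonal weights, $m\le n^2/16$ implies instability at the period $h/2$.

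**Index Terms.** MPC, Updating period, Control parametrization, Lower bounds, Sampled-data stability.

## I. Introduction

In a real-time MPC implementation, two time steps coexist. The first is the length $h$ of a control move, which fixes the size of the optimization problem. The second is the updating period $\tau$, which is set by the solver and the hardware. Classical stability theory takes $\tau=h$ [10], and extensions allow varying multiples of $h$ [6]. A small problem solved on a fast computer leads instead to $\tau\ll h$.

Alamir [1] certifies MPC with a period that is not tied to any grid. There, $\tau$ is the time of one iteration multiplied by a certified, state-dependent number of iterations. The main result [1, Proposition 5.2] assumes that the optimal cost decreases over whichever period is selected [1, Assumption 5.5]. In the linear case, and in the example of a chain of integrators, this decrease is attributed to a final equality constraint built into a finite-dimensional parametrization. The usual proof of the decrease, however, shifts the previous control profile, and a profile shifted by a fraction of a move no longer fits the grid. One may hope that a better argument would extend the certificate to any formulation that is stable at its grid period. This paper shows that no such argument exists and finds the order of the number of moves that is required.

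The closest works give sufficient conditions. Gautam and Nicotra [5] separate the discretization time from the sampling time and obtain stability when both are small enough. Chen, Bullo and Dall'Anese [4] analyze fast suboptimal updating under the hypothesis that the continuously updated MPC loop is contractive. For a given gain, many tests of stability under varying periods are available [9], [11]. To our knowledge, no lower bound on the number of moves that holds for all weights was known beyond the feasibility requirement $m\ge n$.

**The first part of this paper** concerns arbitrary state feedback gains. It shows that a gain that works at two different periods must be small. The use of value distribution theory in simultaneous stabilization goes back to Blondel and coworkers [3]. Here the two plants are two discretizations of one system, and what matters is the dependence on its order.

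**The second part** shows that a terminal equality constraint forces a large gain, whatever the weights. Comparing the two estimates gives the lower bound. The resulting quadratic law resembles the quadratic oversampling needed for stable polynomial approximation from equispaced data [12], although the proofs do not use that theory.

The contributions, for single-input plants and uniform piecewise constant moves, are the following:

1) A bound on every gain that is stabilizing both at a period $h$ and at a period $\tau\le\theta h$, with a constant that depends only on $\theta<1$ (Proposition 4.1).

2) A lower bound of order $n^2$ on the number of moves. It holds for all weights and for every plant whose spectral radius is at most a small multiple of $n/T$ (Proposition 5.1). It extends to sufficiently short state-dependent periods and to inexact solvers (Corollary 1).

3) An upper bound that covers all sequences of periods in $(0,h]$. It has the same order in that range of horizons when the normalized state weight is bounded (Proposition 5.2).

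4) The explicit constant $1/16$ for the chain of integrators with diagonal weights at $\tau=h/2$ (Proposition 5.3).

Section II states the problem. Section III introduces the notation and two lemmas. Section IV gives the two-period bound, and Section V applies it to MPC and ends with an example. The longer proofs are in the appendix.

## II. Problem Statement

Consider the plant

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R. \tag{1}$$

Given a horizon $T$ and an integer $m$, let $h:=T/m$. Control profiles are parametrized by $p=(p_0,\dots,p_{m-1})$ through

$$\mathcal U(s,p):=p_j\quad\text{for } s\in[jh,(j+1)h). \tag{2}$$

Let $\bar x(s)$ be the trajectory predicted from $x$ under this profile. The MPC problem is

$$\min_p\ f_0(p,x):=\int_0^T\bigl[\bar x^\top Q\bar x+R\,\mathcal U^2\bigr]ds\quad\text{subject to}\quad \bar x(T)=0. \tag{3}$$

It has $n_p:=m-n$ free variables. Under Assumption 3.1 below, its solution is unique and linear in $x$. We write the first optimal move as $-Kx$ and call $K$ the *MPC gain*.

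The control is updated at instants $t_{k+1}=t_k+\tau_k$, where $t_0=0$, $\tau_k\in(0,h]$ and $t_k\to\infty$. The applied input is

$$u(t)=-Kx(t_k)+v_k,\qquad t\in[t_k,t_{k+1}), \tag{4}$$

where $v_k$ collects the solver and prediction errors. As in [1], the computation delay is compensated by predicting $x(t_k)$, and this prediction is exact when the model is exact. In that case, a feasible $p$ whose cost is within $\varepsilon_0$ of the optimum gives $Rh\,v_k^2\le\varepsilon_0$, because

$$f_0(p,x)-f_0(p^{opt},x)=f_0(p-p^{opt},0).$$

The aim is to find how large $m$ must be for (1), (4) to be stable when the periods are shorter than $h$.

**Remark 2.1.** State and input constraints that hold strictly at the origin are inactive near it, so the exact MPC law is still $-Kx$ there. With exact optimization, the stability and instability statements below therefore hold locally for the constrained problem.

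## III. Assumptions and Preliminary Results

### A. Definitions and Notation

The spectral radius of $A$ is denoted by $r_A$. For any real row vector $K$, let

$$B_\tau:=\int_0^\tau e^{As}B\,ds,\qquad M_\tau:=e^{A\tau}-B_\tau K. \tag{5}$$

**Definition 3.1.** The gain $K$ is *admissible at the period* $\tau>0$ if all eigenvalues of $M_\tau$ lie in the closed unit disc. It is admissible at the period $0$ if all eigenvalues of $A-BK$ lie in the closed left half-plane.

Marginal stability is allowed, so a gain that is not admissible gives an exponentially unstable loop.

The state weight is measured by the dimensionless number

$$W:=\frac TR\int_0^T\|Q^{1/2}e^{At}B\|^2\,dt. \tag{6}$$

Different periods are compared through the step response $\Phi(t):=1+KB_t=\tilde Ke^{\tilde At}\tilde B$, where

$$\tilde A:=\begin{pmatrix}A&B\\0&0\end{pmatrix},\qquad \tilde B:=\begin{pmatrix}0\\1\end{pmatrix},\qquad \tilde K:=(K\ \ 1).$$

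Define the meromorphic functions

$$g_\tau(\lambda):=\frac{\tau}{1-e^{-\tau\lambda}},\qquad g_0(\lambda):=\frac1\lambda,\qquad F_\tau(\lambda):=\tilde K\,g_\tau(\lambda I-\tilde A)\,\tilde B. \tag{7}$$

### B. Working Assumptions

**Assumption 3.1.** The pair $(e^{Ah},B_h)$ is controllable, $m\ge n$, $Q\succeq0$ and $R>0$.

This assumption is in force whenever $K$ is the MPC gain. It is not needed in Lemma 3.1 or in Section IV.

### C. Preliminary results

The first lemma relates the zeros of $F_\tau$ to the closed-loop poles.

**Lemma 3.1.** For $\tau>0$ and $\operatorname{Re}\lambda>r_A$,

$$F_\tau(\lambda)=\tau\sum_{j\ge0}\Phi(j\tau)e^{-j\tau\lambda}=g_\tau(\lambda)\,\frac{\det(e^{\tau\lambda}I-M_\tau)}{\det(e^{\tau\lambda}I-e^{A\tau})}, \tag{8}$$

$$F_0(\lambda)=\int_0^\infty\Phi(t)e^{-\lambda t}dt=\frac{\det(\lambda I-A+BK)}{\lambda\det(\lambda I-A)}. \tag{9}$$

PROOF. The series in (8) is the geometric expansion of (7). The increments of $\Phi(j\tau)$ are $Ke^{A(j-1)\tau}B_\tau$, so

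$$(1-z)\sum_{j\ge0}\Phi(j\tau)z^j=1+zK(I-ze^{A\tau})^{-1}B_\tau.$$

The determinant formula for a rank-one update gives (8). The same formula gives (9). $\square$

The second lemma describes the MPC gain at its own period. For $m>n$, put

$$\chi(z):=\det(I-zM_h),\qquad a(z):=\det(I-ze^{Ah}),$$

$$\kappa:=\frac1{Rh}\min\bigl\{f_0(p,0)\ :\ p_0=1,\ \bar x(T)=0\bigr\}.$$

**Lemma 3.2.** **If** $K$ is the MPC gain and $m>n$, **then**

1) all eigenvalues of $M_h$ lie in the open unit disc;

2) $\kappa|\chi(z)|^2\ge|a(z)|^2$ for $|z|\le1$;

3) $\det(I-M_h)\ge\frac12\binom{m}{n+1}^{-1}$.

If $m=n$, then $M_h$ is nilpotent.

PROOF. See Appendix A.

Items 1 and 2 are classical consequences of Riccati monotonicity [2]. Item 3 is the fact needed for the lower bound. Its right-hand side depends neither on the plant nor on the weights.

## IV. A Bound on Gains That Work at Two Periods

**Proposition 4.1.** For every $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Let $(A,B)$ be any real single-input plant of order $n$. **If** a real gain $K$ is admissible at $h$ and at some $\tau\in[0,\theta h]$, **then**

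$$\bigl[\det(I-M_h)\bigr]^{1/n}\le C_\theta\Bigl(\frac1n+h\,r_A\Bigr). \tag{10}$$

PROOF. See Appendix B.

The idea is as follows. The functions $F_h$ and $F_\tau$ have the same singular part near the origin. A large determinant makes this part exponentially large, so their ratio is exponentially close to one there. Admissibility makes the logarithm of the ratio analytic in a half-plane, and its smallness then propagates. But the two functions cannot be close everywhere, since $F_h$ has a copy of the singularity near $2\pi i/h$ and $F_\tau$ does not.

## V. Application to Real-Time MPC

### A. A lower bound on the number of moves

The main result of the paper is the following.

**Proposition 5.1.** For every $\theta\in(0,1)$ there is $c_\theta>0$, depending only on $\theta$, with the following property. **If** Assumption 3.1 holds and

$$T\,r_A\le c_\theta\,n,\qquad m\le c_\theta\,n^2, \tag{11}$$

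**then** the MPC gain is not admissible at any period $\tau\in[0,\theta h]$.

PROOF. Take $c_\theta\le1$, so that $m\le n^2$. For $m>n$,

$$2\binom m{n+1}=2\,\frac{m-n}{n+1}\binom mn\le 2n\Bigl(\frac{em}n\Bigr)^n\le\Bigl(\frac{2em}n\Bigr)^n.$$

By Lemma 3.2, $K$ is admissible at $h$ and $[\det(I-M_h)]^{1/n}\ge n/(2em)$. Both facts also hold for $m=n$. If $K$ were admissible at some $\tau\le\theta h$, then (10) would give

$$n^2\le2eC_\theta\,(m+nTr_A)\le4eC_\theta c_\theta\,n^2.$$

This is false when $c_\theta<1/(4eC_\theta)$. $\square$

The optimal cost of (3) is a positive definite quadratic form. If it did not increase over a period $\tau$, the gain would be admissible at $\tau$. Hence, under (11), Assumption 5.5 of [1] fails at every $\tau\in(0,\theta h]$, and no other Lyapunov function can replace the optimal cost.

Since $m\ge n$, condition (11) concerns plants of large order. The constant $c_\theta$ is not estimated here. Explicit numbers for a special case are given in Section V-C.

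The next result covers state-dependent periods and truncated optimization.

**Corollary 1.** Suppose that the MPC gain is not admissible at the period $0$, as is the case under (11). There are constants $\bar\tau,\beta,N>0$ and a quadratic form $V$ taking some positive values, all depending on the problem, with the following property. **If**

1) the model is exact, and every returned profile is feasible with cost within $\varepsilon_0$ of the optimum,

2) $\tau_k\le\bar\tau$ for all $k$,

3) $V(x(0))>N\varepsilon_0$,

**then** $V(x(t_k))\ge e^{\beta t_k/2}\,V(x(0))$ for all $k$.

PROOF. Let $A_c:=A-BK$. Choose $\beta>0$ so that $A_c-\beta I$ has an eigenvalue with positive real part and none on the imaginary axis. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric $P$, with a positive eigenvalue, such that

$$A_c^\top P+PA_c\succeq2\beta P+I.$$

Put $V(x):=x^\top Px$. One update maps $x$ to $x^+=x+\tau(A_cx+Bv)+O(\tau^2(\|x\|+|v|))$. For small $\tau$, the term $\tau\|x\|^2$ absorbs the $x$-dependent parts of the cross term and of the remainder. Hence, for some $N'$,

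$$V(x^+)\ge V(x)+\tau\bigl(2\beta V(x)-N'v^2\bigr).$$

Take $N:=N'/(\beta Rh)$ and $\bar\tau\le1/\beta$ small enough. Then $V(x)>N\varepsilon_0$ implies $V(x^+)\ge(1+\beta\tau)V(x)\ge e^{\beta\tau/2}V(x)$, and induction ends the proof. $\square$

In the scheme of [1], $\tau_k$ is the iteration time multiplied by an iteration count. Under (11), every rule with a bounded count therefore has diverging trajectories once the computer is fast enough.

### B. A matching upper bound

**Proposition 5.2.** There is an absolute constant $C$ with the following property. **If** Assumption 3.1 holds and

$$m\ge C\,(1+W)\,n\,(n+T\,r_A), \tag{12}$$

**then** $A-BK$ is Hurwitz, and there are problem-dependent $N,\beta>0$ such that the solutions of $\dot x=Ax+Bu+d$ under (4) satisfy

$$\|x(t)\|\le N\Bigl(e^{-\beta t}\|x(0)\|+\sup_k|v_k|+\|d\|_\infty\Bigr) \tag{13}$$

for every sequence of periods $\tau_k\in(0,h]$ with $t_k\to\infty$.

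PROOF. See Appendix C.

When $Tr_A\le c_\theta n$ and $W$ is bounded, Propositions 5.1 and 5.2 show that order $n^2$ moves are both necessary and sufficient. Above the bound (12), the periods in $(0,h]$ can be chosen by any rule.

Proposition 5.2 also shows that the term $1/n$ in (10) has the right order. Take $r_A=0$, $Q=0$ and $m=\lceil Cn^2\rceil$. The MPC gain is then admissible at every period in $[0,h]$, while Lemma 3.2 bounds the left-hand side of (10) from below by a constant times $1/n$.

### C. Case of a chain of integrators

Consider the plant used as an example in [1]:

$$\dot x_i=x_{i+1}\quad(i<n),\qquad \dot x_n=u.$$

Here $r_A=0$, so the first condition in (11) holds for every horizon. For $Q=I$ one has $W\le Te^{2T}/(2R)$, which does not depend on $n$. The threshold is thus of order $n^2$ for any fixed $T$ and $R$. At the period $h/2$, the lower bound can be made explicit.

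**Proposition 5.3.** For the chain of $n$ integrators:

1) **If** $Q$ is diagonal, **then** the MPC gain satisfies $\operatorname{tr}(I-M_h)\ge n^2/m$, with equality for $Q=0$.

2) **If** a gain is admissible at $h$ and at $h/2$, **then** $\operatorname{tr}(I-M_h)<16$.

Consequently, for diagonal weights, any horizon and $m\le n^2/16$, the MPC loop is exponentially unstable at the period $h/2$.

PROOF. See Appendix D.

*Illustrative example.* Instability appears at smaller orders than these bounds suggest. Take $n=m=6$ and $h=1$. The terminal constraint determines the profile, so the weights play no role. At the period $h$, the loop reaches the origin in six steps.

Since $M_1$ is nilpotent, (8) gives $F_1=(1-e^{-\lambda})^{-7}$. The function $\Phi$ is a polynomial, so $\Phi(t)=\binom{t+6}{6}$. By (9),

$$360\det(\lambda I-A+BK)=360\lambda^6+882\lambda^5+1624\lambda^4+2205\lambda^3+2100\lambda^2+1260\lambda+360.$$

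The first column of the Routh table begins with

$$360,\quad 882,\quad 724,\quad \frac{49455}{181},\quad -\frac{649396}{1099},$$

and its last two entries are positive. Two poles therefore lie in the open right half-plane, and Corollary 1 applies.

**Remark 5.1.** These results do not contradict [1, Proposition 5.2], which is conditional on the decrease assumption. They show that a final equality constraint does not by itself supply that assumption. The numerical example of [1] has $n=4$, $m=10$ and an unspecified basis, and no claim is made about its stability.

**Remark 5.2.** The lower bound is specific to the uniform grid (2). Suppose instead that the parametrization contains the $n$-dimensional space of optimal controls of the unparametrized problem. The optimal cost is then that of the continuous-time problem, and the usual shift argument gives its decrease at every period.

## VI. Conclusion

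For single-input linear-quadratic MPC with uniform moves and a terminal equality constraint, $n$ moves suffice for stability at the grid period. Updating faster by any fixed factor raises the requirement to order $n^2$ when $Tr_A$ is at most a small multiple of $n$. No choice of weights avoids this, and order $n^2$ moves suffice when the normalized state weight is bounded. A real-time certificate for such formulations must therefore take the parametrization into account along with the computing power. The threshold for longer horizons and for multi-input plants remains open.

## Appendix

Replacing $(A,B)$ by $(hA,hB)$ and dividing the cost by $Rh$ leaves $K$, $M_h$, $Tr_A$, $W$ and $\kappa$ unchanged. We therefore take $h=R=1$ and $T=m$, and we write $\epsilon$ for the spectral radius of the rescaled matrix $A$.

Let $\alpha_i$ be the eigenvalues of $A$, and let $1-\nu_i$ be those of $M_1$. Put $\xi:=\sum_i\nu_i=\operatorname{tr}(I-M_1)$. Admissibility at the period $1$ means that

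$$|\nu_i|^2\le2\operatorname{Re}\nu_i\quad\text{for all } i. \tag{14}$$

In particular, $\xi$ is real and nonnegative. With $b:=1/(e^\lambda-1)$, formula (8) becomes

$$F_1(\lambda)=(1+b)\prod_{i=1}^n\frac{1+\nu_ib}{1+(1-e^{\alpha_i})b}. \tag{15}$$

### A. Proof of Lemma 3.2

Write $a(z)=\sum_ja_jz^j$. In controller canonical coordinates, the state at step $k$ is $(y_k,\dots,y_{k+n-1})$, and

$$p_k=\sum_{j=0}^na_jy_{k+n-j}.$$

The terminal constraint reads $y_m=\dots=y_{m+n-1}=0$, so the free variables are $y_n,\dots,y_{m-1}$. If $m=n$, then $y_n=0$ and $M_1$ is nilpotent. Assume from now on that $m>n$.

The cost of cell $k$ is a real symmetric form $\sum_{i,j=0}^nS_{ij}y_{k+i}y_{k+j}$, which is at least $p_k^2$. Hence $w(z):=\sum_{i,j}S_{ij}z^{i-j}$ satisfies

$$w(z)\ge|a(z)|^2\quad\text{for }|z|=1. \tag{16}$$

Identify a variation of the free variables with the polynomial $\phi(z)=\sum_{l<n_p}\phi_lz^l$, where $\phi_l$ is the variation of $y_{n+l}$. The corresponding moves are the coefficients of $a\phi$. Their cost from $x=0$ is the mean of $w|\phi|^2$ over the unit circle. Writing $[z^s]$ for the coefficient of $z^s$, the bilinear form of the cost between a feasible sequence $y$ and this variation is

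$$\sum_sy_{n+s}\,[z^s](w\phi). \tag{17}$$

Now let $\phi$ minimize that mean subject to $\phi_0=1$, as in Szegő's extremal problem [14]. The minimum is $\kappa>0$. The optimality conditions are

$$[z^0](w\phi)=\kappa,\qquad [z^l](w\phi)=0\quad(1\le l<n_p). \tag{18}$$

For the optimal $y$ of problem (3), the expression (17) vanishes. Its terms with $s\ge1$ are zero, by (18) and the terminal constraint. Thus

$$y_n+\sum_{j=1}^n\chi_jy_{n-j}=0,\qquad \chi_j:=\kappa^{-1}[z^{-j}](w\phi).$$

So $M_1$ is a companion matrix in these coordinates, and $\chi(z)=1+\sum_{j\ge1}\chi_jz^j$.

By (18), $w\phi/\kappa$ equals $\chi(1/z)$ plus powers $z^s$ with $s\ge n_p$. Multiply by $\phi(1/z)$. The nonpositive powers of

$$\kappa^{-1}w(z)\phi(z)\phi(1/z)=:\sum_j\gamma_jz^j$$

then sum to $\chi(1/z)\phi(1/z)$. The left-hand side is even and nonnegative on the circle, with mean one. Therefore $\gamma_{-j}=\gamma_j$, $|\gamma_j|\le\gamma_0=1$, and

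$$\chi\phi=\sum_{j\ge0}\gamma_jz^j,\qquad 2\operatorname{Re}(\chi\phi)=1+\frac{w|\phi|^2}\kappa\quad\text{on }|z|=1. \tag{19}$$

*Item 1.* By (19) and the minimum principle, $\operatorname{Re}(\chi\phi)\ge1/2$ on the closed disc. Hence neither $\chi$ nor $\phi$ vanishes there.

*Item 2.* On the circle, $|\chi\phi|^2\ge2\operatorname{Re}(\chi\phi)-1=w|\phi|^2/\kappa$. Divide by $|\phi|^2$, use (16), and apply the maximum principle to $a/\chi$.

*Item 3.* By item 1, the Taylor coefficients of $1/\chi$ are bounded in modulus by those of $(1-z)^{-n}$. Since $|\gamma_j|\le1$, (19) gives $|\phi_l|\le\binom{l+n}n$. Hence

$$|\phi(1)|\le\sum_{l<n_p}\binom{l+n}n=\binom m{n+1}.$$

The claim follows from $\chi(1)>0$ and $\chi(1)\phi(1)\ge1/2$. $\square$

### B. Proof of Proposition 4.1

In this proof, $c$ and $C$ denote positive constants that depend only on $\theta$ and may change from line to line.

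We use the two-constants theorem [13] in the following form. Let a bounded domain contain a closed segment $J$ and a compact set $\mathcal K$. There is $\omega\in(0,1]$, depending only on these three sets, such that an analytic function bounded by $N$ on the domain and by $s\le N$ on $J$ is bounded by $s^\omega N^{1-\omega}$ on $\mathcal K$.

Put

$$r:=\frac{1-\theta}2,\qquad \delta:=\frac r{50}\bigl[\det(I-M_1)\bigr]^{1/n},\qquad \Lambda:=1+n\epsilon+\xi.$$

Since $|\nu_i|\le2$, we have $\delta\le r/25\le1/50$. If $\delta\le16\epsilon$, then (10) holds. Assume therefore that $\delta>16\epsilon$. It suffices to prove that

$$\Lambda\le C(1+n\epsilon)\qquad\text{and}\qquad n\delta\le C\Lambda. \tag{20}$$

By Lemma 3.1, $F_1$ and $F_\tau$ are analytic and zero-free for $\operatorname{Re}\lambda>\epsilon$, and they are positive on the real part of this half-plane. Define

$$D:=F_1-F_\tau,\qquad H:=\log F_\tau-\log F_1,$$

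with logarithms that are real on the real axis. Then $1-e^H=D/F_1$.

**Step 1: Elementary estimates.** For $|\operatorname{Im}\lambda|\le\pi$ one has $|e^\lambda-1|\ge\frac12\min\{1,|\lambda|\}$. If also $|\lambda|\ge\delta/2$, then $|(1-e^{\alpha_i})b|\le2\epsilon|b|\le1/2$. Apply the inequality $\log|1+s|\le\operatorname{Re}s+|s|^2/2$ to the numerators of (15), and use (14). On this region we obtain

$$\log|F_1(\lambda)|\le\xi\,\frac{\operatorname{Re}e^\lambda}{|e^\lambda-1|^2}+\frac{1+4n\epsilon}{|e^\lambda-1|}. \tag{21}$$

For real $b>0$, concavity and $0\le\operatorname{Re}\nu_i\le2$ give $\log|1+\nu_ib|\ge\frac12\operatorname{Re}\nu_i\,\log(1+2b)$. Since $1+2b=\coth(\lambda/2)$ and $\frac12\log\coth1>1/8$,

$$\log F_1\ge\xi/8-4n\epsilon\quad\text{on }[1,2]. \tag{22}$$

The function $F_1-F_0$ is analytic for $|\operatorname{Im}\lambda|\le\pi$, because $g_1-g_0$ is analytic for $|\operatorname{Im}\lambda|<2\pi$. Let $\mathcal D$ be a closed disc or rectangle in the first strip whose interior contains $\{|\mu|\le\epsilon\}$. For $\psi$ analytic near $\mathcal D$, Cauchy's formula for matrix functions gives

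$$\tilde K\psi(\tilde A)\tilde B=\frac1{2\pi i}\oint_{\partial\mathcal D}\psi F_0\,d\mu=\frac1{2\pi i}\oint_{\partial\mathcal D}\psi F_1\,d\mu. \tag{23}$$

The choice $\psi(\mu)=g_\tau(\lambda-\mu)$ represents $F_\tau(\lambda)$, and the choice $\psi(\mu)=(g_1-g_\tau)(\lambda-\mu)$ represents $D(\lambda)$.

The bounds on these kernels used below are uniform in $\tau$. Indeed, the scaling $g_\tau(\mu)=\tau g_1(\tau\mu)$ gives

$$|g_\tau(\mu)|\le C\Bigl(1+\frac1{\operatorname{dist}(\mu,\text{poles of }g_\tau)}\Bigr),\qquad (g_\tau-g_0)(\mu)=\tau\,(g_1-g_0)(\tau\mu).$$

**Step 2: Growth of $H$.** Let $\operatorname{Re}\lambda\ge\delta$ and $\sigma:=\min\{1,\operatorname{Re}\lambda\}$. Using (21) and (23) on the circle $|\mu|=\sigma/2$ gives

$$\log|F_\tau(\lambda)|\le C\Lambda/\sigma^2.$$

For real $\lambda\ge1$, each eigenvalue factor in the numerator of (8) has modulus at least $e^{\tau\lambda}-1$. Each factor in the denominator has modulus at most $(1+2\epsilon)(e^{\tau\lambda}-1)$. Hence

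$$F_\tau(\lambda)\ge\lambda^{-1}(1+2\epsilon)^{-n}.$$

For $\tau=0$ this follows from (9) in the same way. Both estimates also hold for $F_1$.

Let $\mathcal G:=\{|\lambda-\delta-\varrho|<\varrho\}$. Here $\varrho\ge20$ depends only on $\theta$ and is so large that the rectangle

$$\mathcal S:=\Bigl\{\tfrac12<\operatorname{Re}\lambda<3,\ \ |\operatorname{Im}\lambda|<\tfrac{2\pi}{1-\theta}+1\Bigr\}$$

lies in $\mathcal G$ at distance at least $1/4$ from $\partial\mathcal G$. For $\lambda\in\mathcal G$, apply the Borel–Carathéodory inequality to $\log F_\tau$ and $\log F_1$ on the concentric disc of radius $\varrho-\frac12\operatorname{dist}(\lambda,\partial\mathcal G)$. The two estimates above yield

$$|H(\lambda)|\le C\Lambda\,\operatorname{dist}(\lambda,\partial\mathcal G)^{-3}. \tag{24}$$

**Step 3: The first inequality in (20).** Take $\mathcal D=\{|\operatorname{Re}\mu|\le4,\ |\operatorname{Im}\mu|\le\pi/2\}$. The coefficient of $\xi$ in (21) vanishes on the horizontal sides. On the vertical sides it is at most $e^4/(e^4-1)^2<1/50$. Therefore

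$$|F_1|\le\exp\bigl(\xi/50+C(1+n\epsilon)\bigr)\quad\text{on }\partial\mathcal D. \tag{25}$$

There is an integer $1\le j\le1/(1-\theta)$ such that $2\pi ij$ is at distance at least $2\pi/3$ from the poles of $g_\tau$. For $\tau\le2/3$, take $j=1$. Otherwise take $j=\lceil1/(3(1-\tau))\rceil$, for which $j(1-\tau)\in[1/3,2/3]$.

Put $\lambda_*:=2+2\pi ij\in\mathcal S$. By (23), a bound of the form (25) holds for $|F_\tau(\lambda_*)|$, and also for $|D|$ on $[1,2]$. By periodicity, $F_1(\lambda_*)=F_1(2)$.

Suppose that $\xi\ge C_0(1+n\epsilon)$ with $C_0$ large. Since $1/8-1/50>1/10$, comparison with (22) gives

$$|D/F_1|\le e^{-\xi/10}\ \text{ on }[1,2],\qquad |F_\tau(\lambda_*)/F_1(\lambda_*)|\le e^{-\xi/10}.$$

Thus $|H|\le2e^{-\xi/10}$ on $[1,2]$, where $H$ is real, while $|H(\lambda_*)|\ge\xi/10$. By (24), $|H|\le C\xi$ on $\mathcal S$. The two-constants theorem gives $\xi/10\le C\xi e^{-c\xi}$, which is impossible if $C_0$ is large enough. Hence $\Lambda\le C(1+n\epsilon)$.

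**Step 4: A lower bound on $H$.** Let

$$\mathcal V:=\bigl\{|\operatorname{Re}\lambda|<3,\ \ -1<\operatorname{Im}\lambda<2\pi+2r,\ \ |\lambda-2\pi i|>r/2\bigr\}.$$

The nonzero poles of $g_\tau$ have modulus at least $2\pi/\theta\ge2\pi+4\pi r$. So $(g_1-g_\tau)(\lambda-\mu)$ is analytic and bounded by $C$ for $\lambda\in\mathcal V$ and $|\mu|\le r/4$. By (21) and (23), $D$ is analytic on $\mathcal V$ and, for some $C_1$ depending only on $\theta$,

$$|D|\le e^{C_1\Lambda}\quad\text{on }\mathcal V. \tag{26}$$

The residue of $g_1-g_\tau$ at $2\pi i$ equals one. Integrating (23) with respect to $\lambda$ therefore gives

$$\frac1{2\pi i}\oint_{|\lambda-2\pi i|=r}D\,d\lambda=\tilde K\tilde B=1.$$

So $|D|\ge1$ at some point of this circle, which lies in $\mathcal V$. The two-constants theorem and (26) then force $\max_{[1,2]}|D|\ge e^{-C\Lambda}$. By (21), $F_1\le e^{C\Lambda}$ on $[1,2]$. Since $1-e^H=D/F_1$, it follows that

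$$\max_{[1,2]}|H|\ge e^{-C\Lambda}. \tag{27}$$

**Step 5: The second inequality in (20).** If $n\le C_1\Lambda$, it holds because $\delta\le1$. Assume that $n>C_1\Lambda$.

For $\lambda\in[2\delta,3\delta]$ one has $|e^\lambda-1+\nu_i|\ge|\nu_i|$ and $|e^\lambda-e^{\alpha_i}|\le4\delta$. By (8) and the definition of $\delta$,

$$F_1(\lambda)\ge\frac{\det(I-M_1)}{(4\delta)^n}\ge25^n\ge e^{3n}.$$

With (26), this gives $|D/F_1|\le e^{-2n}$. Hence $|H|\le e^{-n}$ on $[2\delta,3\delta]$.

Let $\Omega:=\{|\lambda-\delta-2|<2\}$. On $\Omega$ one has $|\lambda-\delta|^2<4\operatorname{Re}(\lambda-\delta)$. As $\varrho\ge20$, this implies $\operatorname{dist}(\lambda,\partial\mathcal G)\ge|\lambda-\delta|^2/5$. By (24), there is $C_2\ge1$ such that

$$\psi(\lambda):=\frac{(\lambda-\delta)^6H(\lambda)}{C_2\Lambda}$$

is bounded by $1$ on $\Omega$. It is bounded by $e^{-n}$ on $[2\delta,3\delta]$.

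Map $\Omega$ onto the unit disc by

$$s=\frac{\zeta-1}{\zeta+1},\qquad \zeta=\frac{4-\delta}{2\delta}\cdot\frac{\lambda-\delta}{4+\delta-\lambda}.$$

The image of $[2\delta,3\delta]$ contains $[-1/3,0]$. For $\lambda\in[1,2]$ one has $3\le\zeta\le2/\delta$, and so $1/2\le s\le e^{-\delta}$.

The two-constants theorem gives $|\psi|\le e^{-cn}$ for $|s|\le1/2$. Hadamard's three-circles theorem then gives $\log|\psi|\le-cn\log_2(1/|s|)$ for $1/2\le|s|<1$. Hence

$$\max_{[1,2]}|H|\le C\Lambda e^{-cn\delta}.$$

Comparison with (27) yields $n\delta\le C\Lambda$. This proves (20), and with it (10). $\square$

### C. Proof of Proposition 5.2

In this proof, $C$ denotes absolute constants. Put $\eta_0:=n^2/m+n\epsilon$ and $\eta:=(1+W)\eta_0$. Condition (12) allows us to assume that $\eta$ is below any prescribed absolute constant. In particular, $m\ge2n$.

**Step 1: $\kappa\le1+C\eta$.** Halász's lemma [7], recalled in [15], states that for each $k\ge1$ there is a polynomial $P$ of degree at most $k$ with

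$$P(0)=1,\qquad P(1)=0,\qquad \max_{|z|\le1}|P(z)|\le e^{2/k}.$$

Averaging $P(z)$ with $\overline{P(\bar z)}$ makes its coefficients real. Take $k=\lfloor(m-1)/n\rfloor\ge m/(2n)$. With $\zeta_i:=e^{\alpha_i}$, set

$$U_i(z):=\begin{cases}P(\zeta_iz)&\text{if }|\zeta_i|\le1,\\[1mm] P(z/\bar\zeta_i)\,\dfrac{1-\zeta_iz}{1-z/\bar\zeta_i}&\text{if }|\zeta_i|>1.\end{cases}$$

Each $U_i$ is a polynomial divisible by $1-\zeta_iz$. The fraction has modulus $|\zeta_i|\le e^\epsilon$ on the unit circle. So $U:=\prod_iU_i$ is a real multiple of $a$, has degree less than $m$, and satisfies $U(0)=1$ and $|U|\le e^{4\eta_0}$ on the circle.

By Appendix A, the coefficients $p_j$ of $U$ form a feasible profile from $x=0$, with $p_0=1$. Parseval's identity gives $\sum_{j\ge1}p_j^2\le C\eta_0$. Since $m\eta_0\ge1$, it follows that $(\sum_j|p_j|)^2\le Cm\eta_0$. By Young's convolution inequality, the state cost is at most $(W/m)(\sum_j|p_j|)^2\le CW\eta_0$. This proves the claim.

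**Step 2: $\xi\le C\eta$.** By (14), $|2-\nu_i|^2\le4(1-\frac12\operatorname{Re}\nu_i)$. Also $|1+e^{\alpha_i}|\ge2(1-\epsilon)$. Item 2 of Lemma 3.2 at $z=-1$ therefore gives

$$\kappa\,e^{-\xi/2}\ge(1-\epsilon)^{2n}.$$

Hence $\xi\le2\log\kappa+8n\epsilon\le C\eta$.

**Step 3: The continuously updated loop.** Let

$$f(\lambda):=\frac{\chi(e^{-\lambda})}{a(e^{-\lambda})},\qquad L(\lambda):=K(\lambda I-A)^{-1}B,$$

so that $F_1=g_1f$ and $F_0=(1+L)/\lambda$.

On the annulus $0.1\le|\lambda|\le0.2$, the quantity $b$ in (15) is bounded. Moreover, $\sum_i\nu_i=\xi$ and $\sum_i|\nu_i|^2\le2\xi$. Expanding the logarithms of the factors in (15) gives $|f-1|\le C\eta$ on this annulus.

The function

$$E:=(F_1-F_0)-(g_1-g_0)=g_1(f-1)-L/\lambda$$

is analytic for $|\lambda|\le0.2$. In Cauchy's formula for $E$ on the circle of radius $0.2$, the term $L/\lambda$ contributes nothing, because it is analytic outside the circle and vanishes at infinity. Hence $|E|\le C\eta$ for $|\lambda|\le0.1$.

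It follows that $|L|\le C\eta$ on $|\lambda|=0.1$. The function $\lambda L$ is analytic outside this circle, including at infinity. By the maximum principle,

$$|\lambda L(\lambda)|\le C\eta\quad\text{for }|\lambda|\ge0.1. \tag{28}$$

For $|\lambda|\le0.1$ and $\operatorname{Re}\lambda\ge0$, use the identity

$$1+L=\lambda g_1f+(1-\lambda g_1)-\lambda E. \tag{29}$$

Here $|1-\lambda g_1|\le0.06$, and $|f|\ge\kappa^{-1/2}$ by Lemma 3.2. For small $\eta$, (28) and (29) give $|1+L|\ge1/2$ throughout the closed right half-plane.

Let $A_c:=A-BK$. Its characteristic polynomial is $\det(\lambda I-A)\,(1+L)$. In the closed right half-plane, it can therefore vanish only at an eigenvalue of $A$. At such an eigenvalue, $\chi(e^{-\lambda})\ne0$, so $f$ has a pole whose order is the algebraic multiplicity of the eigenvalue. By (29), the same is true of $1+L$, and the product is nonzero. Thus $A_c$ is Hurwitz.

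The same estimates show that

$$G(\lambda):=\lambda K(\lambda I-A_c)^{-1}B=\frac{\lambda L}{1+L}$$

satisfies $|G|\le0.3$ for $\operatorname{Re}\lambda\ge0$.

**Step 4: Arbitrary periods.** This step is the standard small-gain treatment of sampling, as in [11]. Choose $\beta\in(0,1/2]$ so that $A_c+2\beta I$ is Hurwitz and $|G|\le1/2$ for $\operatorname{Re}\lambda\ge-\beta$. Write $\|\psi\|_t^2:=\int_0^te^{2\beta s}|\psi(s)|^2ds$.

On $[t_k,t_{k+1})$, put $\tilde u(t):=K(x(t)-x(t_k))$ and $\tilde d(t):=Bv_k+d(t)$. Then

$$\dot x=A_cx+B\tilde u+\tilde d.$$

The transfer function from $\tilde u$ to $K\dot x$ is $G$. Hence, with a problem-dependent constant $N'$,

$$\|K\dot x\|_t\le\tfrac12\|\tilde u\|_t+N'\bigl(\|x(0)\|+e^{\beta t}\|\tilde d\|_\infty\bigr).$$

Since $\tau_k\le1$, one has $|\tilde u(t)|\le\int_{\max\{0,t-1\}}^t|K\dot x|\,ds$, and so $\|\tilde u\|_t\le e^\beta\|K\dot x\|_t$. As $e^\beta<2$, the norm $\|\tilde u\|_t$ is at most a constant times $\|x(0)\|+e^{\beta t}\|\tilde d\|_\infty$. The variation of constants formula and the Cauchy–Schwarz inequality now give (13). $\square$

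### D. Proof of Proposition 5.3

After time is normalized, a diagonal change of coordinates restores the standard chain and keeps $Q$ diagonal. Here $a(z)=(1-z)^n$.

*Item 1.* We use the notation of Appendix A, with $z=e^{i\omega}$. Let $q_0:=1$, and let $q_j\ge0$ be the weight of the $j$-fold primitive of $u$. For any real polynomial $\phi$, the moves given by $a\phi$ produce a compactly supported trajectory. Computing its cost by Plancherel's theorem identifies $w$:

$$w=|1-z|^{2n}\,\Psi(\omega),\qquad \Psi(\omega)=\sum_{j=0}^nq_j\sum_{l\in\mathbb Z}\frac{4\sin^2(\omega/2)}{(\omega+2\pi l)^{2j+2}}.$$

Put $t:=\cot(\omega/2)$. The partial fraction expansion of the cotangent gives

$$\sum_{l\in\mathbb Z}(\omega+2\pi l)^{-2j-2}=\frac1{(2j+1)!}\Bigl(-\frac d{d\omega}\Bigr)^{2j+1}\frac t2,\qquad -\frac d{d\omega}=\frac{1+t^2}2\,\frac d{dt}.$$

Since $4\sin^2(\omega/2)=4/(1+t^2)$, the function $\Psi$ is a polynomial in $t$ with nonnegative coefficients. It is even in $\omega$ and nonincreasing on $(0,\pi)$. Hence

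$$\sin\omega\,\frac{dw}{d\omega}\le n(1+\cos\omega)\,w, \tag{30}$$

with equality when $Q=0$.

Let $m>n$, and let $\phi$ be the minimizer of Appendix A. One has

$$\frac d{d\omega}\bigl(\sin\omega\;w|\phi|^2\bigr)=\Bigl(w\cos\omega+\sin\omega\,\frac{dw}{d\omega}\Bigr)|\phi|^2+w\operatorname{Re}\bigl[(z^2-1)\phi'\,\bar\phi\,\bigr].$$

The polynomial $(z^2-1)\phi'-(n_p-1)z\phi$ has degree less than $n_p$ and constant term $-\phi_1$, where $\phi_1:=0$ if $n_p=1$. By (18), the last term above has mean $\kappa[(n_p-1)\gamma_1-\phi_1]$. The left-hand side has mean zero, so (30) gives

$$0\le n+m\gamma_1-\phi_1. \tag{31}$$

Keep the cell length and the weights fixed, and let $s_m$ be the trace of $M_1$ for $m$ moves. Then $s_m=-\chi_1$ and $s_n=0$.

After its first move, the profile defined by $\phi$ reaches the canonical state $(0,\dots,0,1)$. From there it is optimal for $m-1$ moves, so $\phi_1=s_{m-1}$. By (19), $\gamma_1=\phi_1+\chi_1=s_{m-1}-s_m$. Thus (31) reads

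$$m\,s_m\le n+(m-1)s_{m-1}.$$

Induction gives $s_m\le n(m-n)/m$, that is, $\xi=n-s_m\ge n^2/m$. All these inequalities are equalities when $Q=0$.

*Item 2.* We use Landau's theorem with its sharp constant [8]. If $\psi$ is analytic in the unit disc, omits the values $0$ and $1$, and satisfies $\psi(0)=-1$, then

$$|\psi'(0)|\le\frac{\Gamma(1/4)^4}{2\pi^2}<8.754.$$

By (8),

$$Y(z):=\sum_{j\ge0}\Phi(j/2)z^j=\frac{\det(I-zM_{1/2})}{(1-z)^{n+1}},\qquad \frac{Y(z)+Y(-z)}2=\frac{\det(I-z^2M_1)}{(1-z^2)^{n+1}}.$$

Admissibility at the two periods means that neither function vanishes in the open unit disc. So $\psi(z):=-Y(z)/Y(-z)$ omits $0$ and $1$. It satisfies $\psi(0)=-1$ and $\psi'(0)=-2\Phi(1/2)$. Therefore $\Phi(1/2)<4.377$.

Write the eigenvalues of $M_{1/2}$ as $1-\mu_i$, and put $X:=\sum_i\mu_i\ge0$. Expanding

$$Y(z)=\frac1{1-z}\prod_i\Bigl(1+\frac{\mu_iz}{1-z}\Bigr)$$

gives

$$\Phi(1/2)=1+X,\qquad \Phi(1)=1+2X+\tfrac12\Bigl(X^2-\sum_i\mu_i^2\Bigr).$$

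Thus $X<3.377$. As in (14), $\sum_i|\mu_i|^2\le2X$. Finally,

$$\operatorname{tr}(I-M_1)=KB_1=\Phi(1)-1\le3X+\tfrac12X^2<15.84<16.\qquad\square$$
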